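# When Is Feedback at Equilibrium a Mixture of DAGs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback loop may settle into an equilibrium, or it may switch between directed acyclic graphs (DAGs) under the control of independent mixture variables. We ask when switching produces exactly the conditional independences of an equilibrium. The answer depends on the dimension of the variables. Suppose that each variable has an observed baseline cause, which the mixture must retain. Feedback between scalars is then never Markov equivalent to a mixture. Feedback between two-dimensional variables is equivalent to a mixture if and only if the edges can be signed so that every loop is negative, which is Pólya's permanent problem. Every system of $n$ variables is equivalent to a mixture in dimension $n$, and some systems need dimension above $n/e$. The least possible number of mixture variables equals the feedback vertex number of the system.

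## 1. Introduction

Feedback occurs when a variable influences one of its own causes. Investigators usually model it with simultaneous equations and assume that the data come from their equilibrium. Strobl [19] proposed a different model, in which each sample follows a DAG selected by mutually independent *mixture variables* such as time. Cycles appear only when we overlay the DAGs.

Constraint-based algorithms see either model only through its conditional independence (CI) relations. In this paper, we ask which equilibria have the same CI relations as some mixture of DAGs.

Take the thyroid loop discussed in [19], where two hormones $Y_1$ and $Y_2$ regulate each other, and add baseline causes:

$$X_1\to Y_1\rightleftarrows Y_2\leftarrow X_2 .$$

In a linear equilibrium, $X_1$ and $X_2$ are independent both marginally and given $\{Y_1,Y_2\}$. The obvious mixture alternates between $Y_1\to Y_2$ and $Y_2\to Y_1$. Its mixture variable $T$ acts on both hormones, so the path $X_1\to Y_1\leftarrow T\to Y_2\leftarrow X_2$ destroys the second independence. We will see that additional latent or mixture variables cannot repair this.

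Now suppose that each hormone has two components. We can wind one cycle twice around the loop:

$$Y_{1,0}\to Y_{2,0}\to Y_{1,1}\to Y_{2,1}\to Y_{1,0}.$$

Let a binary $T$ retain just one of the two edges into the first hormone, and give the components of the second hormone a latent common cause. Both resulting graphs are acyclic, yet $T$ acts on one hormone only. This mixture has exactly the CI relations of the two-component equilibrium, which no single DAG achieves. The same device fails for three variables that all regulate each other. They need three components.

We explain this pattern for arbitrary systems. Section 2 covers earlier work, and Section 3 defines the two models. Section 4 develops a separation criterion for mixtures. Section 5 contains the main results, and Section 6 states their limits. The proofs appear in the Appendix.

## 2. Related Work

Spirtes showed that d-separation characterizes the CI relations of linear equilibria, and that the scalar thyroid graph above is not equivalent to a DAG [18]. He also showed that a mixture satisfies the CI relations of the graph obtained by overlaying its DAGs [17]. That graph includes the mixture variable, so it lacks the second independence in our example. Equivalence between two cyclic graphs is well understood [4, 12].

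Saeed et al. [14] and Strobl [19] introduced the sharper mixture graph. For one mixture variable, Saeed et al. showed that faithful distributions exist, and they gave a mixture that no maximal ancestral graph represents. Varıcı et al. studied inseparable pairs and interventions in mixtures [21, 22]. To our knowledge, no earlier work determines which cyclic graphs are Markov equivalent to a mixture.

Our answer leads to two problems in combinatorics. A directed graph is *noneven* if its edges can be signed so that every cycle has a negative product [15]. Recognizing these graphs is equivalent to Pólya's problem of turning a permanent into a determinant by changing signs, and it takes polynomial time [9, 13]. Edge labelings without *fixed-point cycles* arose in fair division [1, 3], where Sivashankar recently proved a linear bound for complete graphs [16]. We borrow these results and ideas. Our contribution is to show that the same objects decide when equilibrium and switching are Markov equivalent.

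## 3. Background

### 3.1 Terminology

Graphs are finite and have no self-loops. Cycles are directed and have no repeated vertices. An edge is *cyclic* if it lies on a cycle. The *feedback vertex number* $\tau(D)$ of a directed graph $D$ is the least size of a vertex set that meets every cycle.

A *statement* is a triple $(A,B,C)$ of disjoint vertex sets. The sets $A$ and $B$ are *d-connected* given $C$ if some walk between them has all of its colliders in $C$ and all of its other vertices outside $C$. They are otherwise *d-separated*. This agrees with the usual definition by paths, with or without cycles [5].

### 3.2 Mixture of DAGs

We follow [19]. The variables $\mathbf Z$ are partitioned into observed, latent and selection variables $\mathbf O,\mathbf L,\mathbf S$. We take the mixture variables $\mathbf T$ to be latent, each with at least two values. They are mutually independent, so their joint value $t$ ranges over a product set $\mathcal T$. Each $t$ selects a DAG $\mathbb G^t$ over $\mathbf Z$, and

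$$f(\mathbf Z)=\prod_{z\in\mathbf Z}f\big(z\mid \mathrm{Pa}^{\mathbf T}(z)\big),$$

where $\mathrm{Pa}^t$ denotes parents in $\mathbb G^t$. We make two conventions of the framework explicit.

- **(M1)** A mixture variable has no parents, and it has the same children in every $\mathbb G^t$.
- **(M2)** $\mathrm{Pa}^t(z)$ depends on $t$ only through the mixture variables that are parents of $z$.

The *mixture graph* $\mathbb M$ consists of one copy of each distinct DAG, with the copies of each mixture variable merged. We write $A'$ for all copies of the members of $A$. The *fused graph* $\mathbb F$ is the union of the DAGs on the single vertex set $\mathbf Z$.

### 3.3 Feedback at Equilibrium

Let $D$ be a directed graph on a set $V$ of $n$ vertices, and fix a *dimension* $m\ge1$. Each $v\in V$ has a baseline variable $X_v$ in the first wave of data and a vector $\mathbf Y_v=(Y_{v,i})_{i\in\mathbb Z_m}$ in the second. We write $\mathbf X$ and $\mathbf Y$ for the sets of scalar variables in the two waves. The equilibrium solves

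$$\mathbf Y_v=\sum_{u\to v}\Theta_{vu}\mathbf Y_u+a_vX_v+b_vU_v+\varepsilon_v .$$

Here $U_v$ is a latent cause shared by the components of $\mathbf Y_v$. The $X_v$, the $U_v$ and the entries of the $\varepsilon_v$ are independent Gaussians.

The *equilibrium graph* $\mathbb H$ thus has the edges $X_v\to Y_{v,j}$ and $U_v\to Y_{v,j}$, as well as $Y_{u,i}\to Y_{v,j}$ for all $i,j$ whenever $u\to v$ in $D$. For almost all coefficients, the CI relations are exactly the d-separations of $\mathbb H$ [18].

**Definition 1.** A *candidate* is a mixture of DAGs with $\mathbf O=\mathbf X\cup\mathbf Y$ in which no member of $\mathbf Y$ is an ancestor of $\mathbf X\cup\mathbf S$ in $\mathbb F$.

- It is *anchored* if $\mathbb F$ contains every edge $X_v\to Y_{v,i}$.
- It *reproduces* a statement $(A,B,C)$ over $\mathbf O$ if $A$ and $B$ are d-separated given $C$ in $\mathbb H$ exactly when $A'$ and $B'$ are d-separated given $C'\cup\mathbf S'$ in $\mathbb M$.
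- It is *equivalent* if it reproduces every statement.

In a candidate, the second wave causes neither the first wave nor entry into the sample. An anchored candidate also retains the baseline edges. Its other edges, latent variables and mixture variables are unrestricted.

## 4. Separation in a Mixture

We first remove the need to work with copies. Fix $C\subseteq\mathbf Z\setminus\mathbf T$. Let $R^t_C(w)$ contain every $z$ with a directed path to $w$ in $\mathbb G^t$ whose vertices other than $w$ lie outside $C$. We allow $z=w$. Set

$$R_C(w)=\bigcup_{t\in\mathcal T}R_C^t(w).$$

The *link graph* of $(A,B,C)$ has vertex set $A\cup B\cup C$. It joins two vertices when their sets $R_C$ intersect. We define the link graph for a single directed graph in the same way.

**Lemma 1.** *Let $(A,B,C)$ be a statement over $\mathbf Z\setminus\mathbf T$. Then $A'$ and $B'$ are d-connected given $C'$ in $\mathbb M$ if and only if the link graph has a path from $A$ to $B$. The same criterion decides d-connection in any directed graph.*

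The lemma also yields faithful distributions for any number of mixture variables, which extends the univariate result of [14].

**Proposition 1.** *If $\mathcal T$ is finite, then some distribution with finite state spaces factorizes according to the mixture and has exactly the CI relations over $\mathbf Z\setminus\mathbf T$ given by d-separation in $\mathbb M$.*

All mixtures constructed below have finite $\mathcal T$ and no selection. Whenever we construct an equivalent one, a CI oracle therefore cannot tell a generic equilibrium from an actual mixture distribution.

## 5. Equilibria as Mixtures

### 5.1 Labelings

An *$m$-labeling* of $D$ assigns a function $f_e:\mathbb Z_m\to\mathbb Z_m$ to each edge $e$. It is *fixed-point-free* if, for every cycle, the composition of the labels around that cycle has no fixed point [1].

Call a statement *whole* if each $\mathbf Y_v$ is either contained in or disjoint from $A\cup B\cup C$. A whole statement may divide a vector among $A$, $B$ and $C$, but it never marginalizes only part of one.

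**Theorem 1.** *For every $D$ and $m$, some anchored candidate reproduces all whole statements if and only if $D$ has a fixed-point-free $m$-labeling.*

The *rainbow cycle number* of [3] is the largest order of a complete directed graph with such a labeling. It is therefore also the largest $n$ for which anchored candidates reproduce the whole statements of every system of $n$ variables of dimension $m$.

### 5.2 Dimension

We now require all statements.

**Theorem 2.**

1. *For $m=1$, an equivalent candidate exists if and only if $D$ is acyclic.*
2. *For $m=2$, an anchored equivalent candidate exists if and only if $D$ is noneven.*
3. *If no cycle of $D$ has more than $m$ vertices, then an anchored equivalent candidate exists.*
4. *If $D$ has both edges between every two vertices and some candidate reproduces all whole statements, then $m>n/e$.*

Parts 1 and 4 do not assume anchoring. The signs in part 2 are auxiliary and need not match the signs of the coefficients. Part 2 can be tested in polynomial time [9, 13]. Parts 3 and 4 show that the dimension needed in the worst case is $\Theta(n)$.

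Consider again three variables that all regulate each other. Their six edges split into three 2-cycles, and also into two 3-cycles. If every cycle were negative, the product of the six signs would be both $-1$ and $+1$. The least dimension with an anchored equivalent candidate is therefore three.

Sparsity does not keep the dimension bounded.

**Corollary 1.** *For every $k$, some graph $D$ has $2k^2$ vertices, at most three edges at each vertex, and no anchored equivalent candidate in any dimension $m\le k/e$.*

### 5.3 Number of Mixture Variables

Strobl allows several independent mixture variables, whereas [14, 21, 22] use one. The next result measures how many are needed.

**Theorem 3.** *In any dimension, an anchored candidate that reproduces all whole statements has at least $\tau(D)$ mixture variables and at least $2^{\tau(D)}$ distinct DAGs. If $m$ is a prime larger than $\tau(D)$, then some anchored equivalent candidate has exactly $\tau(D)$ mixture variables.*

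Thus time alone can serve as the mixture variable, in some dimension, exactly when one vertex of $D$ lies on all of its loops.

### 5.4 Strategy

For necessity, we show that the CI relations divide the mixture variables among the vertices of $D$. The resulting groups are independent, so they cannot cooperate to break a cycle.

For distinct $p,q\in\mathbf Y$, write $p\Rightarrow q$ if some $\mathbb G^t$ has a directed path from $p$ to $q$ whose interior avoids $\mathbf Y\cup\mathbf S$. Write $R(w)=R_{\mathbf Y\cup\mathbf S}(w)$ and $R(Q)=\bigcup_{q\in Q}R(q)$.

**Lemma 2.** *Suppose that a candidate reproduces all whole statements. Then there are disjoint nonempty sets $Q_v\subseteq\mathbf Y$, for $v\in V$, with the following properties.*

- *(a) The sets $R(Q_v)$ are pairwise disjoint.*
- *(b) If $u=v$ or $u\to v$, and $p\in\mathbf Y_u\setminus Q_v$, then $p\Rightarrow q$ for some $q\in Q_v$.*
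- *(c) No cycle $p_1\Rightarrow\cdots\Rightarrow p_k\Rightarrow p_1$ has its vertices in $k$ different sets $Q_v$.*
- *(d) If the candidate is anchored, then $Q_v=\mathbf Y_v$.*

For sufficiency, we route each component along its label, as in the voltage construction of covering graphs [6]. Take a labeling and a set $K\subseteq V$, with $K=\emptyset$ if $m=1$. Call the pair *admissible* if the composed labels have no fixed point along any nontrivial closed directed walk that enters each vertex of $K$ at most once. When $K=V$, this just says that the labeling is fixed-point-free.

We build a mixture as follows.

1. Use the variables of $\mathbb H$, with no selection. For $v\in K$, let $U_v$ be a mixture variable with value $t_v\in\mathbb Z_m$.
2. For each cyclic edge $e=(u\to v)$ of $D$, keep $Y_{u,i}\to Y_{v,j}$ in $\mathbb G^t$ exactly when $j=f_e(i)$ and either $v\notin K$ or $t_v=j$.
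3. Keep the edges out of each $X_v$ and $U_v$, and all edges arising from non-cyclic edges of $D$.

**Lemma 3.** *For an admissible pair, the construction gives an anchored candidate that reproduces all whole statements. Suppose in addition that the labels are shifts $f_e(i)=i+\lambda_e$, and that every cyclic edge lies on a cycle whose total shift generates $\mathbb Z_m$. Then the candidate is equivalent.*

The construction deletes many edges of $\mathbb H$ and prevents others from occurring together. The substance of Lemma 3 is that it nevertheless creates no new independence.

## 6. Conclusion

Equilibrium and switching give different CI relations for scalar feedback with observed baseline causes. They can give identical relations once the variables have enough components. Pólya's problem governs dimension two, and the feedback vertex number counts the independent switches required.

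Our positive results concern CI relations, and we do not claim that the mixture has the same distribution as the equilibrium. Two questions also remain open. For $m\ge3$, our exact criterion covers whole statements, and we do not know whether it suffices for all statements. We also do not know whether part 2 of Theorem 2 holds without anchoring. The restriction on selection in Definition 1 cannot be dropped (Section 7.3).

## 7. Appendix

### 7.1 Proofs

We use the following fact repeatedly.

> $(\star)$ A directed path of $\mathbb G^t$ that ends at $w$, and whose interior avoids $C$, remains present when we change mixture variables outside $R_C(w)$.

Indeed, every mixture variable that is a parent of a non-initial vertex of the path belongs to $R_C(w)$, so (M2) applies.

**Proof of Lemma 1.** First consider a single directed graph. Cutting a d-connecting walk at its colliders leaves *treks* $w\leftarrow\cdots\leftarrow z\to\cdots\to\tilde w$, each made of two directed *legs*. The top $z$ lies in $R_C(w)\cap R_C(\tilde w)$, so the link graph connects $A$ to $B$.

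Conversely, take a shortest path $w_0,\dots,w_k$ from $A$ to $B$ in the link graph. Its interior lies in $C$, and each of its edges supplies a trek. The top of that trek is outside $C$, because $R_C(w)\cap C\subseteq\{w\}$. The treks therefore meet at colliders and form a d-connecting walk.

Now consider $\mathbb M$. A mixture variable can occur on a leg only as its first vertex, so each leg lies in one DAG. The first implication follows as before.

For the converse, we must choose compatible copies of the treks. Call $w_i$ *switching* if $R_C(w_i)$ meets $\mathbf T$. For such a vertex, take a shortest path that witnesses this. Only its second vertex has a parent in $\mathbf T$, so the path occurs in every DAG by (M1) and (M2). Hence any two copies of $w_i$ are joined in $\mathbb M$ by a trek that has its top in $\mathbf T$ and its interior outside $C'$.

Cut $w_0,\dots,w_k$ into segments at its interior switching vertices. For a segment $w_i,\dots,w_j$, there are two cases.

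1. The sets $R_C(w_i)$ and $R_C(w_j)$ share a mixture variable. Then $j=i+1$ by minimality. Use this variable as the top. The two legs form a trek in $\mathbb M$ even if they lie in different DAGs.
2. They share no mixture variable. By $(\star)$, only the first and last legs of the segment can depend on $t$, and they depend on disjoint sets of mixture variables. Since $\mathcal T$ is a product, one DAG contains all legs of the segment.

At each cut, join the two copies of the switching vertex by the trek found above. Every junction is a collider in $C'$, so the resulting walk is d-connecting. ∎

**Proof of Proposition 1.** Give each variable outside $\mathbf T$ the state space $\{0,1\}^{\mathcal T}$, and let the mixture variables be uniform.

*Separation implies independence.* This is the Markov property of [19]. We give a short proof for finite state spaces in the style of [11].

For any conditional probability tables, write each variable outside $\mathbf T$ as a function of its parents and an independent error. Fix a value $c$ of $C$. Let $\hat w$ be the value computed for $w$ when every equation reads its parents in $C$ from $c$. By (M2) and recursion, $\hat w$ depends only on the mixture variables in $R_C(w)$ and the errors of its other members. Induction along a topological order of $\mathbb G^{\mathbf T}$ shows that the events $C=c$ and $\hat C=c$ coincide, and that $\hat w=w$ for all $w$ on this event.

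If the statement is separated, Lemma 1 splits $A\cup B\cup C$ into two parts, containing $A$ and $B$ respectively, with no link between them. The hatted variables of the two parts are independent. Hence $P(a,b,c)=g(a,c)h(b,c)$ for some functions $g,h$.

*Connection allows dependence.* Fix a connected statement. Give each $z\notin\mathbf T$ an independent fair bit $\xi_z$. Let $I(z,t)$ be the indicator that $\xi_y=1$ for all $y\in R^t_C(z)\setminus\mathbf T$ and that $\mathbf T$ agrees with $t$ on $R_C^t(z)\cap\mathbf T$. Then

$$I(z,t)=\xi_z\cdot\mathbf 1\{\text{the parents of }z\text{ in }\mathbf T\text{ agree with }t\}\prod_{y\in\mathrm{Pa}^t(z)\setminus(C\cup\mathbf T)}I(y,t).$$

When the middle factor is one, the actual parents of $z$ are $\mathrm{Pa}^t(z)$. We may therefore let every $z\notin C\cup\mathbf T$ take the value $(I(z,t))_{t\in\mathcal T}$. Each $z\in C$ can then compute its own indicators from its parents and $\xi_z$.

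Choose a shortest sequence $(w_0,t_0),\dots,(w_k,t_k)$ such that $w_0\in A$, $w_k\in B$, the other $w_i$ lie in $C$, and consecutive sets $N_i=R_C^{t_i}(w_i)$ intersect. Such a sequence exists by Lemma 1, because every $R_C^t(w)$ contains $w$. Non-consecutive sets $N_i$ are disjoint by minimality. Put $I_i=I(w_i,t_i)$.

For $0<i<k$, use fresh randomness to set bit $t_i$ of $w_i$ to one with probability $(1+I_i)/2$. Set all other bits of $C$ to one. Define a $2\times2$ matrix by

$$\Lambda_{jl}=\mathrm E\Big[I_0^{\,j}I_k^{\,l}\prod_{0<i<k}(1+I_i)\Big],\qquad j,l\in\{0,1\},$$

where $0^0=1$. Given that all bits of $C$ are one, the covariance of $I_0$ and $I_k$ is $\det\Lambda/\Lambda_{00}^2$.

Factor $I_i=\alpha_i\beta_i\gamma_i$ into the indicators for $N_i\cap N_{i-1}$, for $N_i\cap N_{i+1}$ and for the rest of $N_i$, with $\alpha_0=\beta_k=1$. Expanding the product and using independence gives

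$$\Lambda=\Gamma_0J_1\Gamma_1\cdots J_k\Gamma_k,\qquad \Gamma_i=\mathrm{diag}(1,\mathrm E\gamma_i),\qquad (J_i)_{jl}=\mathrm E\big[\beta_{i-1}^{\,j}\alpha_i^{\,l}\big].$$

Both $\beta_{i-1}$ and $\alpha_i$ indicate a single value of the same non-constant uniform random vector. Thus $\det J_i=\mathrm{Cov}(\beta_{i-1},\alpha_i)$ equals $r-r^2$ or $-r^2$ for some $0<r<1$. Since also $\mathrm E\gamma_i>0$, we have $\det\Lambda\ne0$. Finally, $I_0$ is a bit of $A$ and $I_k$ is a bit of $B$, so the CI relation fails.

*Combining the statements.* We finish as in [10]. Each CI relation is a system of polynomial equations in the table entries. For each connected statement, we have shown that one of these polynomials is not identically zero. There are finitely many statements, so almost all tables violate all of these relations at once. ∎

**Proof of Lemma 2.** In $\mathbb H$, we have $R_{\mathbf Y}(X_v)=\{X_v\}$ and $R_{\mathbf Y}(Y_{v,i})=\{Y_{v,i},X_v,U_v\}$. So $X_v$ is d-separated from $\mathbf X\setminus\{X_v\}$ given $\mathbf Y$, and these statements are whole.

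Consider the candidate's link graph on $\mathbf X\cup\mathbf Y\cup\mathbf S$ with conditioning set $\mathbf Y\cup\mathbf S$. By Lemma 1, the variables $X_v$ lie in distinct components $W_v$. Put $Q_v=W_v\cap\mathbf Y$. This gives (a). If the candidate is anchored, then $X_v\in R(Y_{v,i})$, so $\mathbf Y_v\subseteq Q_v$ for every $v$. This gives (d).

For (b), note that $X_v$ and $p$ are d-connected given $\mathbf Y\setminus\{p\}$ in $\mathbb H$, through either $X_v\to p$ or $X_v\to Y_{v,0}\leftarrow p$. This statement is also whole. Write $R^-=R_{(\mathbf Y\cup\mathbf S)\setminus\{p\}}$. The candidate's link graph for this statement has a path from $X_v\in W_v$ to $p\notin W_v$. Hence there are $w\in W_v$, $\tilde w\notin W_v$ and

$$z\in R^-(w)\cap R^-(\tilde w).$$

We have $R^-(\tilde w)\subseteq R(\tilde w)\cup R(p)$, and both sets on the right are disjoint from $R(w)$. Thus $z\in R^-(w)\setminus R(w)$, so the path from $z$ to $w$ contains $p$. In particular, $p$ is an ancestor of $w$ in $\mathbb F$. Definition 1 forces $w\in\mathbf Y$, and therefore $p\Rightarrow w\in Q_v$.

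Each $Q_v$ is nonempty, because either $Y_{v,0}\in Q_v$ or (b) applies to $Y_{v,0}$.

For (c), the fact $(\star)$ shows that a path witnessing $p\Rightarrow q$ can be secured by fixing only mixture variables in $R(q)$. If the heads $q$ lie in different sets $Q_v$, these variables are disjoint by (a). A single $\mathbb G^t$ then contains all paths of the supposed cycle, which contradicts its acyclicity. ∎

**Proof of Lemma 3.** A cycle of $\mathbb G^t$ would lie in $\mathbf Y$ and project to a closed walk of cyclic edges in $D$. For $v\in K$, only $Y_{v,t_v}$ receives edges over cyclic edges of $D$, so the walk enters $v$ at most once. Its composed labels have a fixed point, contrary to admissibility. Each $\mathbb G^t$ is therefore a DAG. Conditions (M1) and (M2) hold, and the mixture is an anchored candidate.

Every $\mathbb G^t$ is a subgraph of $\mathbb H$. By Lemma 1, connection in the mixture implies connection in $\mathbb H$.

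For the converse, fix $(A,B,C)$ and put $W=A\cup B\cup C$. Assume that the statement is whole or that the additional hypothesis on shifts holds. For each component of the mixture's link graph, call the union of its sets $R_C(w)$ a *cell*. Distinct cells are disjoint. Call $u\in V$ *open* if $\mathbf Y_u\not\subseteq C$. Call $v\in V$ *relevant* if it has a directed path in $D$, possibly of length zero, to some $z$ with $\mathbf Y_z\cap W\neq\emptyset$.

*Claim. If $u\to v$ with $u$ open and $v$ relevant, then $U_u$ and $U_v$ lie in a common cell.*

It suffices to find a directed path in some $\mathbb G^t$ that begins with an edge from $\mathbf Y_u\setminus C$ to $\mathbf Y_v$ and has a non-initial vertex in $W$. If $w$ is the first such vertex, then $U_u,U_v\in R_C(w)$.

Consider any walk $u=v_0\to v_1\to\cdots\to v_k$ in which $v_1=v$ and $v_1,\dots,v_k$ are distinct. Choose $i_0$, and obtain $i_1,\dots,i_k$ by applying the labels in turn. Set $t_{v_j}=i_j$ for all $j\ge1$ with $v_j\in K$. Then $\mathbb G^t$ contains the *lift*

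$$Y_{v_0,i_0}\to Y_{v_1,i_1}\to\cdots\to Y_{v_k,i_k}.$$

Since $v$ is relevant, we can choose the walk so that $\mathbf Y_{v_k}$ meets $W$. For a whole statement, $\mathbf Y_{v_k}\subseteq W$, and any lift starting outside $C$ proves the claim. Under the hypothesis on shifts, there are three cases.

1. $\mathbf Y_u\cap C=\emptyset$. Shifts are bijections, so some lift ends in $W$. It starts outside $C$.
2. The edge $u\to v$ is not cyclic. Take a lift that ends in $W$. All edges from $\mathbf Y_u$ to $\mathbf Y_v$ are present, so we can replace its first vertex by one outside $C$.
3. The edge is cyclic and $\mathbf Y_u$ meets $C$. Replace the walk by a cycle through $u\to v$ whose total shift $s$ generates $\mathbb Z_m$. The set $\{i:Y_{u,i}\notin C\}$ is nonempty and proper, so it is not closed under adding $s$. Choose $i$ with $Y_{u,i}\notin C$ and $Y_{u,i+s}\in C$. The lift from $Y_{u,i}$ ends in $C\subseteq W$.

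This proves the claim.

Write $R_C^{\mathbb H}$ for the sets computed in $\mathbb H$, and let $w\in W$. We show that every $U_u$ or $X_u$ in $R_C^{\mathbb H}(w)$ belongs to the cell of $w$. This is immediate for $w\in\mathbf X$, so let $w\in\mathbf Y_z$. Then $U_z\in R_C(w)$.

If $U_u\in R_C^{\mathbb H}(w)$, the witnessing path projects to a walk from $u$ to $z$ in which every edge has an open tail and a relevant head. The claim places $U_u$ in the cell of $U_z$, which is the cell of $w$.

If $X_u\in R_C^{\mathbb H}(w)$, then $X_u\notin C$. The variables $X_u$ and $U_u$ have the same children in $\mathbb H$ and in every $\mathbb G^t$. So $U_u\in R_C^{\mathbb H}(w)$, and hence $U_u\in R_C(\tilde w)$ for some $\tilde w$ in the component of $w$. Then $X_u\in R_C(\tilde w)$ as well.

Finally, if two sets $R^{\mathbb H}_C(w)$ share a vertex $Y_{u,i}$, they also share $U_u$. Every link in $\mathbb H$ is thus witnessed by some $U_u$ or $X_u$, and so it joins two vertices of the same cell. By Lemma 1, connection in $\mathbb H$ implies connection in the mixture. ∎

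**Proof of Theorem 1.** Given the candidate, use Lemma 2(b) and (d) to choose labels such that $Y_{u,i}\Rightarrow Y_{v,f_e(i)}$ for every edge $e=(u\to v)$ and every $i$. The labeling is fixed-point-free by Lemma 2(c).

Conversely, apply Lemma 3 with $K=V$ if $m\ge2$. If $m=1$, a fixed-point-free labeling forces $D$ to be acyclic, and we take $K=\emptyset$. ∎

**Proof of Theorem 2.**

*Part 1.* If $D$ is acyclic, then $\mathbb H$ itself is an equivalent candidate. Conversely, suppose that an equivalent candidate exists. The $n$ disjoint nonempty sets of Lemma 2 are singletons, so there is a permutation $o$ of $V$ with $Q_{o(u)}=\{Y_{u,0}\}$.

Suppose that $D$ has a cycle. The identity and the rotation along this cycle are two permutations $g$ of $V$ such that $g(u)=u$ or $u\to g(u)$ for every $u$. Choose one with $g\ne o$, and put $\pi=o^{-1}\circ g$. Whenever $\pi(u)\ne u$, Lemma 2(b) gives $Y_{u,0}\Rightarrow Y_{\pi(u),0}$. A nontrivial cycle of $\pi$ then contradicts Lemma 2(c).

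*Part 2.* An anchored equivalent candidate yields a fixed-point-free 2-labeling by Theorem 1. The only map on $\mathbb Z_2$ without a fixed point is the swap. So all labels on a cycle are bijections, and an odd number of them are swaps. Giving a negative sign to exactly the swaps shows that $D$ is noneven.

Conversely, given the signs, set $\lambda_e=1$ on negative edges and $\lambda_e=0$ elsewhere. Every cycle has total shift $1\in\mathbb Z_2$. Lemma 3 applies with $K=V$.

*Part 3.* We use the following theorem of Bessy and Thomassé [2], which is closely related to a result of Knuth [7]. The vertices of a strongly connected directed graph can be linearly ordered so that every edge lies on a cycle with exactly one backward edge.

Order each strong component of $D$ in this way. Following the standard labeling of complete graphs [1], set $\lambda_e=1$ on the backward edges and $\lambda_e=0$ on all other edges. Each cycle has a backward edge and a forward edge, so its total shift lies between $1$ and $m-1$. Each cyclic edge lies on a cycle of total shift $1$. Lemma 3 applies with $K=V$, or with $K=\emptyset$ if $m=1$.

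*Part 4.* We apply Sivashankar's counting argument [16] to the sets of Lemma 2. For each ordering $v_1,\dots,v_n$ of $V$, property (b) gives a path $p_1\Rightarrow\cdots\Rightarrow p_n$ with $p_i\in Q_{v_i}$. By (c), the relation $\Rightarrow$ is acyclic on $\{p_1,\dots,p_n\}$. A DAG has at most one directed path through all of its vertices, so this set determines the ordering. Therefore

$$(n/e)^n<n!\le\prod_{v\in V}|Q_v|\le m^n.$$

The last step uses $\sum_v|Q_v|\le nm$ and the inequality of arithmetic and geometric means. ∎

**Proof of Corollary 1.** For $i=1,\dots,k$, take disjoint paths

$$a_{i,1}\to\cdots\to a_{i,k}\to b_{i,1}\to\cdots\to b_{i,k},$$

and add the edges $b_{i,j}\to a_{j,i}$ for $i\ne j$. An anchored equivalent candidate gives a fixed-point-free labeling of this graph by Theorem 1.

Label the edge $i\to j$ of the complete directed graph on $k$ vertices by composing the labels along the path from $a_{i,k}$ through $b_{i,j}\to a_{j,i}$ to $a_{j,k}$ that uses no other added edge. Each cycle of the complete graph expands to a cycle of $D$, so this labeling is also fixed-point-free. Theorem 1 and part 4 of Theorem 2 give $m>k/e$. ∎

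**Proof of Theorem 3.** Apply Lemma 2, so that $Q_v=\mathbf Y_v$. Let $K$ contain those $v$ for which the parent set of some member of $R(\mathbf Y_v)$ varies with $t$.

By (M1), every mixture variable that is a parent of a member of $R(\mathbf Y_v)$ itself lies in $R(\mathbf Y_v)$. By (M2), the list of parent sets of these members is a function of $\mathbf T\cap R(\mathbf Y_v)$. This function is non-constant for $v\in K$, and different $v$ involve disjoint mixture variables. There are consequently at least $|K|$ mixture variables and $2^{|K|}$ distinct DAGs.

For $v\notin K$, a path witnessing $p\Rightarrow q$ with $q\in\mathbf Y_v$ occurs in every DAG, since its non-initial vertices lie in $R(\mathbf Y_v)$. If a cycle of $D$ avoided $K$, we could follow Lemma 2(b) around it indefinitely and obtain an infinite directed walk in a finite DAG. So $K$ meets every cycle, and $|K|\ge\tau(D)$.

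For the construction, let $K$ instead be a set of $\tau(D)$ vertices that meets every cycle. Set $\lambda_e=1$ on the edges into $K$ and $\lambda_e=0$ elsewhere. A nontrivial closed walk that enters each vertex of $K$ at most once has total shift between $1$ and $\tau(D)$. This shift generates $\mathbb Z_m$, because $m$ is a prime larger than $\tau(D)$. All hypotheses of Lemma 3 therefore hold. ∎

### 7.2 Failure of a Single DAG

Extra components alone do not explain the positive results. Switching is necessary, even without the restrictions of Definition 1.

**Proposition 2.** *If $D$ has a cycle, then in no dimension does a single DAG with latent and selection variables have the same d-separations over $\mathbf X\cup\mathbf Y$ as $\mathbb H$.*

*Proof.* Take distinct $u,v$ in one strong component of $D$. Let $N\subseteq\mathbf Y$ contain the variables of this component, and let $C\subseteq\mathbf Y$ contain those of its other ancestors. By Lemma 1, both $C$ and $C\cup N$ separate $X_u$ from $X_v$ in $\mathbb H$. No set $C\cup\{p\}$ with $p\in N$ does, because $X_u,X_v\in R_{C\cup\{p\}}(p)$.

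A standard moralization argument [8, 20] excludes this pattern in a DAG. If some $p\in N$ is an ancestor of $\{X_u,X_v\}\cup C\cup\mathbf S$, then adding $p$ to $C$ leaves the relevant moral graph unchanged and preserves the separation.

Otherwise, let $p$ be the first member of $N$ in a topological order. The moral graph for $C\cup\{p\}$ is a subgraph of the one for $C\cup N$, and it contains no other member of $N$. So $C\cup\{p\}$ again separates. ∎

### 7.3 Selection on the Second Wave

Part 1 of Theorem 2 fails if the second wave may affect selection. Take a binary mixture variable $T$ and a selection variable $S$. Let both DAGs contain

$$X_2\to Y_2,\qquad Y_1\to Y_2,\qquad T\to Y_1,\qquad T\to S.$$

Add $X_1\to Y_1$ when $T=0$, and add $Y_2\to S$ when $T=1$. We apply Lemma 1 with $S\in C$ to the three observed pairs that are non-adjacent in $\mathbb F$.

- The variables $X_2$ and $Y_1$ are always connected. Both lie in $R_C(Y_2)$ if $Y_2\in C$, and both lie in $R_C(S)$ otherwise.
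- The variables $X_1$ and $Y_2$ are always connected. If $Y_1\notin C$, then $X_1\in R_C(Y_2)$. Otherwise the link graph has the path $X_1,Y_1,S,Y_2$.
- The variables $X_1$ and $X_2$ are separated given $\{S\}$, because no single DAG has a directed path from $X_1$ to $S$. They are connected through $X_1,Y_1,S,X_2$ given $\{S,Y_1\}$, and through $X_1,Y_2,X_2$ given $\{S,Y_2\}$. They are separated given $\{S,Y_1,Y_2\}$, where the link graph has the components $\{X_1,Y_1,S\}$ and $\{X_2,Y_2\}$.

These are exactly the separations of the scalar thyroid loop in Section 1. Dropout during follow-up can therefore make a mixture with an acyclic fused graph display the CI relations of feedback at equilibrium. By Proposition 2, it cannot do so in a single DAG.
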